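# The Bit Complexity of Non-Convex Federated Learning: Three Decoding Keys Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattice quantization lets a federated server recover a vector from a short message and a nearby *decoding key*. In the QuAFL algorithm, one key serves many heterogeneous clients, only the sum of the decoded vectors is used, and a message costs about $d\log n$ bits. We ask what the key has to be close to, and whether the factor $\log n$ is ever necessary throughout training. We determine, up to universal constants, how many bits $n$ clients must upload to find an $\epsilon$-stationary point in high dimension, as a function of global smoothness, local smoothness and data dissimilarity. The best of three simple keys is optimal. In particular, if only the average loss is known to be $L$-smooth, with initial gap $\Delta$, the answer is $\Theta(nd\log n\cdot L\Delta/\epsilon^2)$. The lower bound allows arbitrary encodings, interaction, shared randomness, unlimited memory and a free downlink.

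## 1 INTRODUCTION

In federated learning, $n$ clients minimize the average $f$ of their losses $f_i:\mathbb R^d\to\mathbb R$ by exchanging messages with a server. Uploads are expensive, so these messages are compressed. QuAFL (Zakerinia et al., 2024) uses the lattice quantizer of Davies et al. (2021). A client sends its rounded model modulo a coarse lattice, and the server resolves the ambiguity using its own model as a key. The analysis shows that this key stays close to every client, and charges $O(d\log n+\log T)$ bits per message over $T$ rounds.

Heterogeneous data pushes clients away from a common key. But the server only needs the *sum* of their vectors, and residues can be added before they are decoded. This raises the question of what a key must be close to, and whether a protocol that remembers the whole run can do better than any such choice.

**Contribution.** Suppose that $f$ is $L$-smooth with initial gap $\Delta$, each $f_i$ is $\ell$-smooth, and the gradient dissimilarity is $G$. Both $\ell$ and $G$ may be infinite. Define
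$$
\nu=\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\},\qquad 
\kappa=\min\Big\{\frac{\ell}{L},\ \frac{G}{\epsilon},\ \nu\Big\}.
$$
We prove that, in high dimension, the optimal total number of uploaded bits is
$$
\Theta\Big(\nu d\,\frac{L\Delta}{\epsilon^2}\,\log\Big(1+\frac{\kappa}{\sqrt\nu}\Big)\Big).\tag{1}
$$
The three entries of $\kappa$ correspond to three keys: the client's previous vector, a common key close to every client, and a key close only to the sum.

**Overview.** The upper bound combines known techniques, and the main contribution is the lower bound. It has two parts.

First, we give the clients additive shares of a random vector. The uncertainty in this vector can be attributed to a few clients with large errors, or to many clients with small errors. Both descriptions give the same input distribution, so a typical client must communicate at every intermediate scale. This produces the logarithm.

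Second, we make a protocol pay this price once per descent step. The usual chain of hidden directions is unsuitable, because a long query that is only weakly correlated with one direction can expose the next. Our function reuses one large block of variables, which must come *close* to a fresh shared vector at every stage. Small separate blocks record the progress.

**Related Work.** Lu and De Sa (2020), Davies et al. (2021) and Mayekar et al. (2021) quantize with a key close to each input. Decoding only a sum is due to Körner and Marton (1979) and, for lattices, Krithivasan and Pradhan (2009). Bonawitz et al. (2019) use modular sums for compressed secure aggregation. Compressed gradient differences underlie DIANA (Mishchenko et al., 2019) and MARINA (Gorbunov et al., 2021). For $d\ge n$, MARINA uploads $O(nd+\sqrt n\,d\,\ell\Delta/\epsilon^2)$ real numbers.

Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bit lower bounds for quadratics, with no limit on local computation. These grow logarithmically in the accuracy. For stationary points, the bounds of Huang et al. (2022) use an adversarially chosen compressor, and those of Tyurin (2025) use random sparsification. Both build on the chain of Carmon et al. (2020). *Our bound applies to every encoding and is tight including the logarithm. We know of no earlier such characterization for stationary points.*

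Our first step is related to the $\Omega(n\log n)$ bound of Viola (2015) for testing a sum modulo a prime. It borrows conditional information cost from Bar-Yossef et al. (2004), auxiliary variables that make Gaussian sources independent from Wagner et al. (2008), and nested side information from Heegard and Berger (1985).

## 2 THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** Client $i$ accesses a differentiable function $f_i$ through queries $x\mapsto(f_i(x),\nabla f_i(x))$. With $f=\frac1n\sum_i f_i$, the goal is to output $\hat x$ such that $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

**System Model.** All parties share a random seed and see a public board. In each turn, the seed and the board determine a client, which makes adaptive queries and then writes one bit. They also determine when the protocol stops and what it outputs. Each client makes at most $Q$ queries in total, whatever answers it receives. Memory and other computation are unlimited.

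The *cost* is the expected number of bits written, maximized over admissible inputs. Server messages are functions of the seed and the board, and are therefore free. The model includes local steps, error feedback, control variates and QuAFL's random polling. Logarithms written $\log$ are in base two.

### 2.2 Algorithm Description

**Overview.** We run normalized gradient descent with a quantized version of the SPIDER estimator (Fang et al., 2018). Let $[v]_\delta$ be the unbiased coordinatewise stochastic rounding of $v$ to the grid $(\delta/\sqrt d)\mathbb Z^d$, with fresh randomness at each use. Set
$$
\eta=\frac{\epsilon}{8L},\qquad T=\Big\lceil\frac{128L\Delta}{\epsilon^2}\Big\rceil,\qquad P=\max\Big\{1,\Big\lceil\frac{\sqrt\nu L}{\ell}\Big\rceil\Big\},\qquad \delta=\frac{\epsilon\sqrt\nu}{32}.
$$
Clients are sampled uniformly with replacement.

**Algorithm 1.** Start from $x_0=0$ and $\hat g_{-1}=0$. For $t=0,\dots,T-1$:

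1. *Full refresh, if $P\mid t$ and $\nu=n$.* Every client computes $g_i^t=[\nabla f_i(x_t)]_\delta$. The server recovers $\hat g_t=\frac1n\sum_i g_i^t$ exactly, using the cheapest key below.
2. *Sampled refresh, if $P\mid t$ and $\nu<n$.* Each of $\lceil1024\nu\rceil$ sampled clients sends $[\nabla f_i(x_t)-\hat g_{t-1}]_\delta$. Adding their average to $\hat g_{t-1}$ gives $\hat g_t$.
3. *Correction, if $P\nmid t$.* Each of $\lceil16P\ell^2/L^2\rceil$ sampled clients sends $[\nabla f_i(x_t)-\nabla f_i(x_{t-1})]_{\ell\eta}$. Adding their average to $\hat g_{t-1}$ gives $\hat g_t$.
4. Set $x_{t+1}=x_t-\eta\hat g_t/\|\hat g_t\|$, or $x_{t+1}=x_t$ if $\hat g_t=0$.

Output a uniformly random iterate among $x_0,\dots,x_{T-1}$.

**Three Keys.** A full refresh can be encoded in any of the following ways.

- **(a) The client's previous vector.** Client $i$ sends $g_i^t-g_i^{t-P}$, and the server updates the sum.
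- **(b) A key close to every client.** Client $i$ sends the difference between $g_i^t$ and the grid point nearest to $\hat g_{t-1}$.
- **(c) A key close to the sum.** Client $i$ sends a residue $\phi(g_i^t)$, where $\phi$ is additive. The server adds the residues and decodes the result against the previous sum $\sum_i g_i^{t-P}$.

A full refresh at $t=0$ uses (c) with key $0$.

## 3 COMPLEXITY ANALYSIS

### 3.1 Analytical Assumptions

An input is admissible if it satisfies the following conditions.

1. **Initial Gap:** $f(0)-\inf f\le\Delta$.
2. **Global Smoothness:** $\nabla f$ is $L$-Lipschitz.
3. **Local Smoothness:** each $\nabla f_i$ is $\ell$-Lipschitz, where $L\le\ell\le\infty$.
4. **Dissimilarity:** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$ for all $x$, where $G\le\infty$.

The function class of QuAFL is the case $L=\ell$, with its second dissimilarity parameter equal to one.

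**Quantization Procedure.** We need three elementary facts.

**Lemma 3.1.** *On the grid $(\delta/\sqrt d)\mathbb Z^d$:*

1. *$\mathbb E[v]_\delta=v$, $\ \|[v]_\delta-v\|\le\delta$, and $\mathbb E\|[v]_\delta-v\|^2\le\delta^2/4$.*
2. *A fixed prefix code sends any random grid vector $g$ in $O(d\log(2+\mathbb E\|g\|/\delta))$ expected bits.*
3. *For $R\ge1$, some additive map $\phi$ into a cyclic group of order $2^{O(d\log(2R))}$ is injective on the grid points of every ball of radius $R\delta$.*

### 3.2 Main Results

Let $B^*$ be the infimum of the costs of protocols that succeed on all admissible inputs. Put $T_0=\min\{L,\ell/\sqrt\nu\}\,\Delta/\epsilon^2$.

**Theorem 3.2.** *There is a universal constant $C$ such that, whenever*
$$
n\ge2,\quad G\ge C\epsilon,\quad T_0\ge C\log\nu,\quad Q\ge \frac{CL\Delta}{\epsilon^2},\quad d\ge CT_0\log(nQ),
$$
*we have*
$$
B^*=\Theta\Big(\nu d\,\frac{L\Delta}{\epsilon^2}\,\log\Big(1+\frac{\kappa}{\sqrt\nu}\Big)\Big)
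$$
*with universal implied constants. Algorithm 1 attains the upper bound.*

**Discussion.** When $G\ge n\epsilon$, there are three regimes.

| Local smoothness | Optimal total bits, up to constants | Method |
|---|---|---|
| $L\le\ell\le\sqrt nL$ | $\sqrt n\,d\cdot\ell\Delta/\epsilon^2$ | key (a), with corrections |
| $\sqrt nL\le\ell\le nL$ | $nd\log\frac{2\ell}{\sqrt nL}\cdot L\Delta/\epsilon^2$ | key (a) |
| $nL\le\ell\le\infty$ | $nd\log n\cdot L\Delta/\epsilon^2$ | key (c) |

The first row shows that no encoding improves MARINA's leading term in that range. In the last row, further heterogeneity costs nothing. There, $d\log n$ bits per client per descent step are necessary on average, and memory cannot amortize them. With the other parameters fixed, the lower bound permits exponentially many queries in $d$.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2:*

- *If $L=\ell$, as in QuAFL, then $B^*=\Theta(\min\{\sqrt n,G/\epsilon\}\,d\,\ell\Delta/\epsilon^2)$.*
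- *If $\ell=G=\infty$, then $B^*=\Theta(nd\log n\cdot L\Delta/\epsilon^2)$.*

### 3.3 Overview of the Analysis

We state the intermediate results here and prove them in the Appendix. The first gives the upper bound.

**Lemma 3.4.** *Under the hypotheses of Theorem 3.2, Algorithm 1 succeeds with probability at least $3/4$, and its cost is at most a constant times the expression in (1).*

**Guessing a shared vector.** Write $\mathcal N_t$ for the law $\mathcal N(0,tI_D/D)$ on $\mathbb R^D$. Fix integers $p\ge2$ and $1\le m\le p$. Draw independent $u,\xi_1,\dots,\xi_p\sim\mathcal N_1$, let $\bar\xi$ be the average of the $\xi_i$, and give player $i$ the share
$$
V_i=\frac up+\frac{\xi_i-\bar\xi}{\sqrt m}.\tag{2}
$$
Then $\sum_iV_i=u$, and $V_i\sim\mathcal N_t$ for some $t\le1/m$. The players use a shared seed and write at most $\beta$ bits on the board. Each then forms a private list of points. They *win* if some listed point is within $1/10$ of $u$.

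**Lemma 3.5.** *There is a universal $C_0$ with the following property. If the lists contain at most $Q'$ points in total, $D\ge C_0\log(pQ')$, and the players win with probability at least $1/4$, then*
$$
\beta\ge\frac{pD}{50}\Big(1+\ln\frac pm\Big).
$$

**One game per step.** Section A.3 constructs random functions $F_1,\dots,F_n$, with average $F$, from $J$ independent copies of (2). Their variables are $y\in\mathbb R^D$ and $z_1,\dots,z_J\in\mathbb R^r$. Block $z_j$ has a hidden target $w_j$. Bringing $y$ close to the $j$th shared vector reveals $w_j$, and bringing $z_j$ close to $w_j$ reveals the next shares.

For the next two lemmas, assume that $p\le n$, $J\le Q$, $r=\lceil C_2\log(nQ)\rceil$ and $D\ge Jr$, where $C_2$ is a sufficiently large universal constant.

**Lemma 3.6.** *There is a universal $C_1\ge1$ such that, with probability at least $0.99$:*

1. *$F$ is $C_1$-smooth, and $F(0)-\inf F\le C_1J$.*
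2. *Each $F_i$ is $(C_1p/\sqrt m)$-smooth, and $\|\nabla F_i-\nabla F\|\le C_1p/\sqrt m$ everywhere.*
3. *If $\|\nabla F(y,z)\|<1/20$, then $\|z_J-w_J\|<1/20$.*

**Lemma 3.7.** *Suppose that, on every realization with these three properties, a protocol uses at most $B$ expected bits and finds a point with $\|\nabla F\|<1/20$ with probability at least $2/3$. Then*
$$
B\ge\frac{JpD}{2000}\Big(1+\ln\frac pm\Big).
$$

**Final argument.** We take $p$ of order $\nu$ and $J$ of order $T_0$, choose $m$ to meet Assumptions 3 and 4, and rescale.

## 4 CONCLUSION AND LIMITATIONS

In the regime of Theorem 3.2, three decoding keys give the optimal upload cost. The factor $\log n$ is unnecessary when $\ell=L$, and unavoidable when the clients are much less regular than their average.

The lower bound needs high dimension and a finite query budget, so it does not cover clients with a complete description of their losses. We count neither downloads nor wall-clock time, and the decoder for key (c) uses exhaustive search. The constants are not optimized. We leave open the corresponding question for convex objectives.

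## A The Complete Analysis

### A.1 The Upper Bound

**Proof of Lemma 3.1.** The first claim holds coordinate by coordinate.

For the second, a signed Elias code writes an integer $k$ in $O(\log(2+|k|))$ bits. Sum over coordinates, and use Jensen's inequality and $\|g\|_1\le\sqrt d\|g\|$.

For the third, identify the grid with $\mathbb Z^d$. Let $N$ count its nonzero vectors of norm at most $2R\sqrt d$. The code above shows that $N\le2^{O(d\log(2R))}$. Choose a prime $q\in(N,2N]$. The coordinates of these vectors have absolute value at most $N$, so each vector is nonzero modulo $q$. A uniformly random linear form modulo $q$ vanishes on it with probability $1/q$. Hence some form vanishes on none of them, and this form is injective on every ball of the stated radius. ∎

**Proof of Lemma 3.4.** *Accuracy.* Let $e_t=\hat g_t-\nabla f(x_t)$. After a full refresh, $\mathbb E\|e_t\|^2\le\delta^2/(4n)$. In a sampled refresh $G^2=\nu\epsilon^2$, and
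$$
\mathbb E\|e_t\|^2\le\frac{G^2+\delta^2/4}{1024\nu}.
$$
Both bounds are at most $\epsilon^2/512$. A correction adds a conditionally centered error with second moment at most
$$
\frac{2\ell^2\eta^2}{16P\ell^2/L^2}=\frac{\epsilon^2}{512P}.
$$
Thus $\mathbb E\|e_t\|\le\epsilon/16$ for all $t$. Smoothness gives, also when $\hat g_t=0$,
$$
f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+L\eta^2/2.
$$
Summing over $t$,
$$
\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta T}+\frac\epsilon8+\frac{L\eta}2\le\frac\epsilon4.
$$
Markov's inequality gives the success probability. Each client makes at most $T\le Q$ queries.

*Cost.* Consider a full refresh with $t>0$.

- Under (a), each message has norm at most $\ell\eta P+2\delta$. It costs $O(d\log(2+\ell/(L\sqrt n)))$ bits.
- Under (b), the expected norm, averaged over clients, is at most $G+L\eta+\epsilon/16+2\delta$. The average cost is $O(d\log(2+G/(\epsilon\sqrt n)))$.
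- Under (c), the sum is within $nL\eta P+2n\delta\le10n\delta$ of its key, since $P\le2\sqrt n$. Each residue costs $O(d\log n)$ bits.

In a sampled refresh with $t>0$, messages have expected norm $O(\delta)$ and cost $O(d)$ bits. So every refresh after the first costs $O(\nu d\log(2+\kappa/\sqrt\nu))$.

If $P=1$, then $\kappa\ge\sqrt\nu$, and these refreshes are within the claimed bound. If $P\ge2$, then $\kappa=\ell/L<\sqrt\nu$ and $P=\Theta(\sqrt\nu/\kappa)$. Each correction message costs $O(d)$ bits, so the steps with $t>0$ cost
$$
O\big(T(\nu d/P+P\kappa^2d)\big)=O(Td\kappa\sqrt\nu).
$$
This is again of the order of (1).

Finally, $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, so the first refresh costs $O(\nu d\log(\nu L\Delta/\epsilon^2))$. Since $L\Delta/\epsilon^2\le\sqrt\nu\,T_0$ and $\log\nu\le T_0$, this is $O(\nu dT_0)$. The expression in (1) is $\Omega(\nu dT_0)$. ∎

### A.2 Guessing a Shared Vector

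We use the Gaussian rate–distortion bound: if $W\sim\mathcal N_t$ and $\mathbb E\|W-\hat W\|^2\le\alpha t$, then $I(W;\hat W)\ge\frac D2\log\frac1\alpha$. Below, $o(1)$ tends to zero uniformly as $C_0\to\infty$.

**Proof of Lemma 3.5.**

*Step 1: checking the guesses.* Draw an independent $\zeta\sim\mathcal N_1$, and reveal $\tilde u=u+\zeta$ to all players for free. The original protocol and its lists do not use $\tilde u$. Say that a listed point $\hat u$ *passes* if $\|\hat u-\tilde u\|^2\le1.02$.

Each player now writes one more bit, indicating whether it has a passing point. Let $E$ be the event that someone does. On $E$, let $i^*$ be the first such player and $u^*$ its first passing point.

The lists and $u$ are jointly independent of $\zeta$. By Gaussian tails and a union bound, with probability $1-o(1)$,
$$
\big|\|\zeta\|^2-1\big|\le10^{-3},\qquad |\langle\hat u-u,\zeta\rangle|\le10^{-3}\|\hat u-u\|\quad\text{for all listed }\hat u.
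$$
On this event, expanding $\|\hat u-u-\zeta\|^2$ shows that every winning point passes, and that every passing point has $\|\hat u-u\|^2\le0.03$. Off this event, a passing point still has $\|\hat u-u\|\le2+\|\zeta\|$. Using Cauchy–Schwarz there, we get
$$
\Pr(E)\ge\tfrac14-o(1),\qquad \mathbb E\big[\mathbf 1_E\|u^*-u\|^2\big]\le0.03\Pr(E)+o(1).\tag{3}
$$

Let $\omega$ be the seed, and let $\Pi$ consist of $\omega$, $\tilde u$ and the extended board. Given $(\omega,\tilde u)$, the inputs producing a particular board form a product set $A_1\times\dots\times A_p$. This holds because each bit depends only on earlier bits and the writer's share.

*Step 2: placing noise in any $k$ shares.* Given $\tilde u$, the shares are Gaussian with covariance $\Sigma\otimes I_D/D$, where
$$
\Sigma=\frac{\mathbf 1\mathbf 1^\top}{2p^2}+\frac1m\Big(I-\frac{\mathbf 1\mathbf 1^\top}{p}\Big),\qquad \Sigma^{-1}=mI+\Big(2-\frac mp\Big)\mathbf 1\mathbf 1^\top.
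$$
For $m\le k\le p$, put $t_k=1/(3k)$. Let $K$ be a set of $k$ players and $I_K$ its coordinate projection. The largest eigenvalue of $\Sigma^{-1/2}I_K\Sigma^{-1/2}$ equals that of $I_K\Sigma^{-1}I_K$, which is at most $m+2k\le3k$. Hence $\Sigma\succeq t_kI_K$.

We can therefore write $V=Y+Z$, jointly Gaussian with $\tilde u$, where $Z$ is independent of $(Y,\tilde u,\omega)$. The $Z_i$ for $i\in K$ are independent with law $\mathcal N_{t_k}$, and $Z_i=0$ for $i\notin K$.

Conditioning on a product set preserves independence, so the $Z_i$ remain independent given $(Y,\Pi)$. For $i\in K$, their conditional means are $\mu_{i,k}(\Pi,Y_i)$, where
$$
\mu_{i,k}(\Pi,y)=\mathbb E_{W\sim\mathcal N_{t_k}}[\,W\mid y+W\in A_i\,].
$$
Define
$$
\gamma_{i,k}=\frac{\mathbb E\|\mu_{i,k}(\Pi,V_i-Z_i)\|^2}{t_k}
=\frac{\mathbb E\langle Z_i,\mu_{i,k}(\Pi,V_i-Z_i)\rangle}{t_k}.\tag{4}
$$
These expectations depend only on the law of $(\omega,\tilde u,V,Z_i)$. That law is determined by the following description: $Z_i\sim\mathcal N_{t_k}$ is jointly Gaussian with $(\tilde u,V)$, has covariance $t_kI_D/D$ with $V_i$, and is uncorrelated with $(\tilde u,V_{-i})$, while $\omega$ is independent of all three. In particular, $\gamma_{i,k}$ is the same for every $K\ni i$.

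*Step 3: winning reveals noise at every scale.* Put $S=\sum_iZ_i\sim\mathcal N_{1/3}$. Let $v_i$ be the trace of the conditional covariance of $Z_i$ given $(Y,\Pi)$. Conditional independence gives
$$
\sum_i v_i\le\mathbb E[\|S\|^2\mid Y,\Pi].
$$
Both $E$ and $i^*$ are determined by $\Pi$. On $E$, the point $u^*$ is a function of $(Y,\Pi,Z_{i^*})$, and $u=\sum_iY_i+S$. Therefore, on $E$,
$$
\sum_{i\ne i^*}v_i\le\mathbb E[\|u-u^*\|^2\mid Y,\Pi],\qquad v_{i^*}\le\mathbb E[\|Z_{i^*}\|^2\mid Y,\Pi].
$$
Also $\mathbb E\|S\|^2=\sum_i\mathbb Ev_i+t_k\sum_{i\in K}\gamma_{i,k}$. Using the first bound off $E$ and the other two on $E$, we obtain
$$
t_k\sum_{i\in K}\gamma_{i,k}\ge\mathbb E\Big[\mathbf 1_E\big(\|S\|^2-\|Z_{i^*}\|^2-\|u-u^*\|^2\big)\Big].\tag{5}
$$

Chi-square concentration gives
$$
\mathbb E\big|\|S\|^2-\tfrac13\big|=o(1),\qquad \mathbb E\max_{i\in K}\big|\|Z_i\|^2/t_k-1\big|=o(1).
$$
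So the first term of (5) is at least $\Pr(E)/3-o(1)$. The second is at most $t_k\Pr(E,\ i^*\in K)+o(1)$.

The law of $(E,i^*)$ does not depend on $K$. Averaging (5) over all $k$-subsets and applying (3) gives
$$
\frac1{3p}\sum_{i=1}^p\gamma_{i,k}\ge\Pr(E)\Big(\frac13-\frac1{3p}-0.03\Big)-o(1).
$$
Since $p\ge2$, for large $C_0$ we conclude that
$$
\sum_{i=1}^p\gamma_{i,k}\ge\frac p{10}\qquad\text{for all }m\le k\le p.\tag{6}
$$

*Step 4: the costs of the scales add.* Fix $i$, and let $\beta_i$ be the expected number of bits it writes. Put $t_{p+1}=0$ and $\rho_k=1-t_{k+1}/t_k$. Thus $\rho_k=1/(k+1)$ for $k<p$, and $\rho_p=1$.

Given $(\tilde u,V_{-i})$, the share $V_i$ has variance parameter $1/(\Sigma^{-1})_{ii}\ge1/(m+2)\ge t_m$. We may thus take a jointly Gaussian decomposition
$$
V_i=X+W_m+\dots+W_p,\qquad W_k\sim\mathcal N_{\rho_kt_k},
$$
where the $W_k$ are independent of one another and of $\mathcal F=(\omega,\tilde u,V_{-i},X)$.

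Given $\mathcal F$, the board is determined by the string that player $i$ writes. The possible strings are prefix-free, because the others' bits and the stopping time can be reconstructed while reading one. Hence
$$
\beta_i\ge H(\text{board}\mid\mathcal F)\ge\sum_{k=m}^pI(W_k;\text{board}\mid\mathcal F,W_m,\dots,W_{k-1}).\tag{7}
$$

Fix $k$, and set $Z'=W_k+\dots+W_p$ and $\mu=\mu_{i,k}(\Pi,V_i-Z')$. The variable $Z'$ fits the description in Step 2, so (4) applies to it. Moreover, $\mu$ is a function of the board and the conditioning variables in the $k$th term of (7). Those variables are independent of $W_k$, so that term is at least $I(W_k;\mu)$.

The Gaussian vector $W_k-\rho_kZ'$ is independent of $(Z',\mathcal F,W_m,\dots,W_{k-1})$, and these determine $\mu$. By (4), $\mathbb E\langle W_k,\mu\rangle=\rho_kt_k\gamma_{i,k}$. It follows that
$$
\mathbb E\|W_k-\rho_k\mu\|^2=\rho_kt_k(1-\rho_k\gamma_{i,k}).
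$$
The rate–distortion bound now gives $I(W_k;\mu)\ge\frac D2\rho_k\gamma_{i,k}$. Summing over $i$ and $k$, and using (6),
$$
\beta+p\ge\frac{pD}{20}\Big(1+\sum_{k=m+1}^p\frac1k\Big)\ge\frac{pD}{40}\Big(1+\ln\frac pm\Big).
$$
For $D\ge200$, this implies the claim. ∎

### A.3 The Hard Functions

**Random Data.** Split the clients into $p$ groups, of sizes $n_\alpha\ge n/(2p)$. Draw $J$ independent copies $(u_j,V^j)$ of (2), and independent uniform unit vectors $w_1,\dots,w_J\in\mathbb R^r$. For client $i$ in group $\alpha$, put
$$
M_i=\frac n{n_\alpha}[V_\alpha^1,\dots,V_\alpha^J]\in\mathbb R^{D\times J}.
$$
Then $\frac1n\sum_iM_i=U$, where $U=[u_1,\dots,u_J]$.

**Cutoffs.** Fix three smooth functions on $[0,\infty)$:

- $\chi$ is nonincreasing, equals $1$ on $[0,1/20]$, and vanishes on $[1/10,\infty)$.
- $\psi$ is nonincreasing, is constant near $0$, has slope $-1$ on $[1/20,1/10]$, and vanishes on $[1/5,\infty)$.
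- $\varphi(t)=t$ on $[0,3]$, $\ 0\le\varphi'\le1$, and $\varphi$ is constant on $[4,\infty)$.

In any dimension, let $\pi(v)=\varphi(\|v\|)v/\|v\|$, with $\pi(0)=0$. Then $\|\pi\|\le4$, and its Jacobian satisfies $\|\pi'\|\le1$. The maps $\pi$, $\chi(\|\cdot\|)$ and $\psi(\|\cdot\|)$ have first and second derivatives bounded independently of the dimension. Separating the cases $\|v\|\le3$ and $\|v\|>3$ gives
$$
\|v-\pi'(v)^\top w\|\ge\min\{\|v-w\|,1\}\qquad\text{whenever }\|w\|\le2.\tag{8}
$$

**Definition.** Set $a_0=1$ and $a_{J+1}=0$. For $1\le j\le J$, define
$$
a_j=\chi(\|z_j-w_j\|),\qquad b_j=\psi(\|z_j-w_j\|),\qquad c_j=\chi(\|y-u_j\|),
$$
$$
\lambda_j=a_{j+1}+c_j(1-a_{j+1}),\qquad A=(a_{j-1}-a_j)_{j=1}^J.
$$
For a matrix $M\in\mathbb R^{D\times J}$, let
$$
F_M(y,z)=N_1\Big(\tfrac12\|y\|^2-\langle M\pi(A),\pi(y)\rangle\Big)
+\sum_{j=1}^J\Big(\tfrac12\|z_j\|^2-\lambda_j\langle w_j,\pi(z_j)\rangle-N_2b_j\Big).
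$$
Here $N_1=20(4\|\chi'\|_\infty+1)$, and $N_2$ is a universal constant chosen below. Client $i$ holds $F_i=F_{M_i}$. Since $F_M$ is affine in $M$, the average is $F=F_U$.

**Tail Bounds.** We use three standard estimates, valid for any fixed point $v$.

- A $D\times J$ matrix with independent $\mathcal N_t$ columns and $J\le D/4$ has operator norm above $2\sqrt t$ with probability at most $e^{-D/8}$.
- $\Pr(\|u_j-v\|\le1/5)\le e^{-D}$.
- $\Pr(\|w_j-v\|\le1/5)\le e^{-r/3}$.

**Proof of Lemma 3.6.** By the tail bounds, with probability at least $0.99$,
$$
\|U\|\le2,\qquad \max_i\|M_i\|\le4p/\sqrt m,\qquad \min_{j\ne k}\|u_j-u_k\|>1/5.
$$
We work on this event. The functions $c_j$ then have disjoint supports.

*Smoothness and gap.* Each $a_j$ depends on its own block. So the derivatives of $A$ in a direction $h=(h_j)$ satisfy
$$
\|A'[h]\|=O(\|h\|),\qquad \|A''[h,h]\|=O\Big(\big(\textstyle\sum_j\|h_j\|^4\big)^{1/2}\Big)=O(\|h\|^2).
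$$
Hence $\pi(A)$ is bounded and has bounded first and second derivatives. The gradient and Hessian of $\langle M\pi(A),\pi(y)\rangle$ are therefore $O(\|M\|)$.

Each term $b_j$ or $a_{j+1}\langle w_j,\pi(z_j)\rangle$ has bounded Hessian and involves at most two adjacent blocks, so their sum has bounded Hessian. Near any point, at most one term containing some $c_j$ is nonzero, and it also has bounded Hessian.

Applying these bounds with $M=U$, $M=M_i$ and, for the bilinear term, $M=M_i-U$ proves the smoothness and dissimilarity claims. For the gap, $F(0)=0$ and $F\ge-32N_1-J(4+N_2\psi(0))$.

*Small gradients.* Suppose that $\|\nabla F(y,z)\|<1/20$.

If $1/20\le\|z_j-w_j\|\le1/10$, then $-N_2b_j$ contributes a vector of norm $N_2$ to $\nabla_{z_j}F$. The other terms contribute at most $(16N_1+4)\|\chi'\|_\infty+3$. We choose $N_2$ larger than this by one, which excludes the case. Thus every $a_j$ is locally constant with value $0$ or $1$, and $a_j=1$ exactly when $\|z_j-w_j\|<1/20$.

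Next, suppose that $\lambda_j=1$. Then
$$
\nabla_{z_j}F=\big(z_j-\pi'(z_j)^\top w_j\big)-N_2\nabla b_j.
$$
Where the second term is nonzero, both terms are nonnegative multiples of $z_j-w_j$. By (8), $\|z_j-w_j\|<1/20$. We have shown that
$$
\lambda_j=1\ \Longrightarrow\ a_j=1.\tag{9}
$$
In particular, $a_{j+1}=1$ implies $a_j=1$.

Assume that $a_J=0$, and let $j$ be the first index with $a_j=0$. Then $A$ is the $j$th standard basis vector, so $U\pi(A)=u_j$. By (8) and the disjoint supports of the $c_k$,
$$
\|\nabla_yF\|\ge N_1\min\{\|y-u_j\|,1\}-4\|\chi'\|_\infty.
$$
The choice of $N_1$ forces $\|y-u_j\|<1/20$. Then $c_j=1$ and $\lambda_j=1$, contradicting (9). Hence $a_J=1$. ∎

### A.4 The Lower Bound

**Proof of Lemma 3.7.** Abort the protocol if it tries to write more than $20B$ bits. Count its output as a final query by client 1. By Markov's inequality and Lemma 3.6, it queries a point with $\|z_J-w_J\|<1/20$ with probability at least $0.99(2/3-1/20)>0.61$.

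*Truncated inputs.* Define the closed sets
$$
\mathcal P_j=\{\|y-u_j\|\le1/10\},\qquad 
\mathcal R_j=\bigcup_{k\ge j}\big(\mathcal P_k\cup\{\|z_k-w_k\|\le1/5\}\big).
$$
Let $F_i^{(j)}$ be $F_i$ with $a_k,b_k,c_k$ replaced by zero for all $k\ge j$. It agrees with $F_i$ in a neighborhood of every point outside $\mathcal R_j$.

After this replacement, the entries of $\pi(A)$ beyond the $j$th vanish, as do the $\lambda_k$ with $k\ge j$. So, for client $i$ in group $\alpha$, the function $F_i^{(j)}$ depends only on $(V^k,w_k)_{k<j}$ and the single share $V_\alpha^j$.

Run the protocol, with the same seed, on each truncated input $F^{(j)}$. The $j$th run is independent of $(u_k)_{k>j}$ and $(w_k)_{k\ge j}$. The probability that, for some $j$, it queries a point of $\mathcal R_j\setminus\mathcal P_j$ is at most
$$
J^2(nQ+1)(e^{-D}+e^{-r/3})\le0.01.
$$
Let $\mathcal E$ be the event that this does not happen and that the true run queries $\mathcal R_J$. Then $\Pr(\mathcal E)\ge0.6$.

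*A cheap stage.* On $\mathcal E$, let $\tau_j$ be the moment when the true run first issues a query in $\mathcal R_j$, and let $\tau_0$ be its start. These moments are nondecreasing. The true run and the run on $F^{(j)}$ agree up to $\tau_j$. The query issued then is therefore the first query in $\mathcal P_j$ of both runs.

On $\mathcal E$, at least half of the $J$ intervals between consecutive moments contain at most $40B/J$ bits. Hence there is a fixed $j$ such that, with probability at least $0.3$, the event $\mathcal E$ holds and at most $40B/J$ bits are written between $\tau_{j-1}$ and $\tau_j$.

*A strategy for the game.* Let the $p$ groups be the players, with shares $V^j$. Their shared seed contains the protocol's seed and $(V^k,w_k)_{k<j}$.

1. If $j>1$, every player simulates the entire run on $F^{(j-1)}$ until it issues a query in $\mathcal P_{j-1}$. This uses only shared data and needs no communication. If there is no such query, the players give up.
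2. They continue from that state, or from the start if $j=1$. Each player runs the clients in its group and answers all queries, including the pending one, using $F_i^{(j)}$. They stop just before writing more than $40B/J$ bits.
3. Each player lists the $y$-components of its clients' queries.

On the event selected above, this simulation follows the true run through $\tau_j$, and so it wins. There are at most $nQ+1$ listed points. Lemma 3.5 gives $40B/J\ge\frac{pD}{50}(1+\ln\frac pm)$. ∎

**Proof of Theorem 3.2.** Lemma 3.4 gives the upper bound. For the lower bound, put
$$
\Gamma=\frac G{40C_1\epsilon},\qquad p=\min\{n,\lfloor\Gamma^2\rfloor\},\qquad 
\kappa'=\min\{\ell/L,\Gamma,p\},\qquad L'=\min\{L,\ell/\sqrt p\}.
$$
For large $C$ we have $2\le p\le\nu$, $p=\Theta(\nu)$ and $\kappa'=\Theta(\kappa)$. Choose $m$ as follows.

- If $\kappa'\ge\sqrt p$, take $m=\lceil p^2/\kappa'^2\rceil\in[1,p]$. Then $L'=L$, $\ p/\sqrt m\le\kappa'$, and $p/m\ge\max\{1,\kappa'^2/(2p)\}$.
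- If $\kappa'<\sqrt p$, take $m=p$. Then $\kappa'=\ell/L$ and $L'=L\kappa'/\sqrt p$.

In both cases,
$$
\frac p{\sqrt m}\le\min\Big\{\Gamma,\frac\ell{L'}\Big\},\qquad 
L'\Big(1+\ln\frac pm\Big)=\Omega\Big(L\log\Big(1+\frac\kappa{\sqrt\nu}\Big)\Big).\tag{10}
$$

Set $J=\lfloor L'\Delta/(1600C_1^2\epsilon^2)\rfloor$ and $D=d-Jr$. For large $C$, we have $1\le J\le Q$ and $J=\Theta(L'\Delta/\epsilon^2)=\Theta(T_0)$. The hypothesis on $d$ then gives $D\ge d/2\ge Jr$. Define
$$
f_i(x)=\frac{1600C_1\epsilon^2}{L'}\,F_i\Big(\frac{L'x}{40C_1\epsilon}\Big).
$$
This multiplies gradients by $40\epsilon$ and Hessians by $L'/C_1$. By (10), every realization with the properties in Lemma 3.6 becomes an admissible input. An $\epsilon$-stationary point of $f$ gives a point with $\|\nabla F\|\le1/40$. Lemma 3.7 and (10) therefore yield
$$
B^*\ge\frac{JpD}{2000}\Big(1+\ln\frac pm\Big)
=\Omega\Big(\nu d\,\frac{L\Delta}{\epsilon^2}\log\Big(1+\frac\kappa{\sqrt\nu}\Big)\Big).\qquad∎
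$$

Corollary 3.3 follows by substituting $\kappa=1$ in the first case and $\kappa=\nu=n$ in the second.
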